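# Direct Alignment with Linked Preferences: $d$ Comparisons per Annotator Give $\Theta(d^2)$ Orders of Correction

Claude

*Autonomous unpublished manuscript*

## Abstract

When annotators differ, direct preference optimization misses the policy that maximizes their average reward. Linking a few comparisons by the same anonymous annotator allows part of this bias to be removed. We ask how much. Suppose every user type lies within $\delta$ of a common reward. Asking one comparison $d$ times leaves an error of order $\delta^{d+1}$, and so does any design that only compares responses across two fixed pools. We show that general designs do far better. Under the Bradley–Terry model, the smallest achievable error is $\delta^{\Theta(d\min\{d,m\})}$, where $m$ is the number of distinct values of the common reward. The constants in the exponent are absolute, and the number of user types is unrestricted. With enough responses, $d$ linked comparisons therefore cancel $\Theta(d^2)$ orders of bias, and no method cancels more. A squared direct loss attains this rate. The gain begins with paired preferences, where four responses generically reduce the error from $\delta^3$ to $O(\delta^4)$.

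## 1 Introduction

People who label preference data do not share one reward function. A natural target for a single policy is their average reward, but isolated anonymous comparisons do not determine it [1, 2, 3]. In particular, direct preference optimization (DPO) [4] generally converges to a different policy.

Shirali et al. [1] observed that very little annotator information already helps. If two comparisons are known to come from the same person, one can estimate the variance of a reward difference and use it to cancel the leading term of DPO's bias. They call the result *first-order corrected DPO*. Their data can link any two comparisons, but their correction only uses the joint likelihood of a comparison with itself. We ask what the remaining links are worth: *with $d$ linked comparisons per annotator, how many orders of the bias can be removed?*

One would expect each comparison to buy one order, since $d$ labels reveal $d$ moments of the choice probabilities. This is correct when each annotator repeats one comparison. It is also correct when all comparisons run between two pools of responses, for example against a reference response.

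In general it is false. Around a triangle of responses, the Bradley–Terry (BT) model expresses a third moment through lower ones, so paired preferences already see more than the variance. The effect compounds. Our main theorem shows that the optimal order is $\Theta(d\min\{d,m\})$, where $m$ is the number of distinct reward levels available for comparison. The proof turns the question into one about curves in the variety of BT choice probabilities. We show that every such curve has degree $\Omega(m)$ times its multiplicity at any tie-free reward.

In summary, reaching order $k$ takes $k-1$ repetitions of one comparison, but only $\Theta(\sqrt k+k/m)$ well-chosen comparisons. To learn how a population values two responses, it pays to ask the same annotator about other responses.

## 2 Preliminaries

Fix a prompt with responses $1,\dots,M$. A *user type* is a reward vector $r\in\mathbb R^M$. A *population* $\mathcal P$ is a probability distribution over finitely many types, with no bound on their number. Its average reward is $\bar r=\mathbb E_{\mathcal P}[r]$.

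**Preference Model.** An annotator of type $r$ prefers $i$ to $j$ with probability
$$\sigma_{ij}(r)=\frac{w_i}{w_i+w_j},\qquad w_i=e^{r_i}.$$
Answers are independent given the type. We also use $t_{ij}=2\sigma_{ij}-1=\tanh\frac{r_i-r_j}{2}$. Around any oriented cycle of responses,
$$\prod_e(1+t_e)=\prod_e(1-t_e).\tag{1}$$

**Direct Alignment.** The policy that maximizes the KL-regularized average reward is $\pi^*(i)\propto\pi_{\rm ref}(i)\exp(\bar r_i/\beta)$. Define
$$h_{ij}(\pi)=\beta\log\frac{\pi(i)}{\pi_{\rm ref}(i)}-\beta\log\frac{\pi(j)}{\pi_{\rm ref}(j)}.$$
Then $h_{ij}(\pi^*)=\bar r_i-\bar r_j$. Learning $\pi^*$ thus amounts to learning the average reward differences.

## 3 Problem Formulation

**Linked Preferences.** Each annotator is drawn from $\mathcal P$ and answers at most $d$ comparisons, which may be chosen adaptively. We see which answers belong together, but never the type. Anonymous data is the case $d=1$, and the paired preferences of [1] are the case $d=2$.

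Let $V_d$ be the linear span of all products of at most $d$ functions $\sigma_{ij}$, including the constant $1$. The probability of any transcript, given the type, belongs to $V_d$. Conversely, each such product is the probability of a transcript. Two populations are therefore indistinguishable exactly when they assign the same expectation to every function in $V_d$.

**The Order of Correction.** Let $B_\delta=\{r:\|r-\rho\|_\infty\le\delta\}$. We call $\rho$ the *center* and $\delta$ the *heterogeneity*. The center is *tie-free* if its coordinates are distinct. Define
$$\mathcal A_d(\rho,\delta)=\sup\ \max_{i,j}\big|\mathbb E_{\mathcal P}[r_i-r_j]-\mathbb E_{\mathcal P'}[r_i-r_j]\big|,$$
where the supremum is over indistinguishable populations supported in $B_\delta$. Half of $\mathcal A_d$ is the minimax error with infinitely many annotators, over all methods, direct or not.

Write $\operatorname{ord}_\rho f$ for the lowest degree in the Taylor series of $f$ at $\rho$. The *order of correction* is
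$$\kappa_d(\rho)=\min_{i\ne j}\ \max_{\varphi\in V_d}\ \operatorname{ord}_\rho(r_i-r_j-\varphi).$$
A standard duality argument connects the two quantities. All proofs are in Appendix B.

**Lemma 3.1.** *We have*
$$\mathcal A_d(\rho,\delta)=2\max_{i,j}\min_{\varphi\in V_d}\sup_{B_\delta}|r_i-r_j-\varphi|.$$
*For fixed $d$ and $\rho$, this is $\Theta(\delta^{\kappa_d(\rho)})$ as $\delta\to0$.*

The definitions and the lemma also apply to a restricted design, with $V_d$ replaced by the span of the products that the design allows.

## 4 Implications of the Comparison Design

### 4.1 Repetition Gives One Order per Comparison

Since $r_i-r_j=\operatorname{logit}\sigma_{ij}$, truncating the Taylor series of the logit gives $\kappa_d\ge d+1$. Two natural classes of designs cannot improve on this.

**Proposition 4.1.** *Let $\rho$ be tie-free. The order of correction is exactly $d+1$ in each of the following cases.*

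1. *Comparisons are restricted to the edges of a fixed connected bipartite graph on the responses.*
2. *Each annotator repeats a single comparison, which may vary across annotators.*

The second case gives order $2$ for anonymous data. It gives order $3$ for the information used by first-order corrected DPO, matching the remainder left by its variance term.

### 4.2 Using Paired Preferences Fully

On an oriented triangle, Eq. (1) reads $t_1t_2t_3=-(t_1+t_2+t_3)$. This third moment therefore needs no third label. Combining several triangles cancels one more term of the bias.

**Proposition 4.2.** *If $M\ge4$, then $\kappa_2(\rho)\ge4$ for almost every $\rho$. The same holds when $M=4$ and the coordinates of $\rho$ are distinct and equally spaced.*

## 5 Approximate Direct Alignment with Linked Preferences

### 5.1 The Optimal Order

Our main result determines the order of correction, up to an absolute constant, at every center whose coordinates are not all equal.

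**Theorem 5.1.** *There is an absolute constant $c>0$ with the following property. If the coordinates of $\rho$ take $m\ge2$ distinct values, then for every $d\ge1$,*
$$c\,d\min\{d,m\}\ \le\ \kappa_d(\rho)\ \le\ 6\,d\min\{d,m\}.$$
*Moreover, there is $C=C(\rho)$ such that, for all $d\ge1$ and $\delta\le1/C$,*
$$\mathcal A_d(\rho,\delta)\le(C\delta)^{c\,d\min\{d,m\}}.$$

Because $C$ does not depend on $d$, the gain holds at a fixed small level of heterogeneity. The upper bound on $\kappa_d$ shows that having more than about $d$ reward levels improves the order by at most a constant factor.

### 5.2 Where the Gain Comes From

Say that $V_d$ *interpolates to order $k$* at $\rho$ if every analytic function of the reward differences has the same Taylor polynomial of degree $k$ as some element of $V_d$.

**Theorem 5.2.** *There are absolute constants $c_1>0$ and $m_0$ such that, on $m\ge m_0$ responses, $V_{2m}$ interpolates to order $\lceil c_1m^2\rceil$ at every tie-free center.*

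To see why this is plausible, suppose only $r_1$ varied across types. Comparing response $1$ with the others would then give rational functions of $w_1$ with $m-1$ different poles, each of order up to $d$. That leaves about $dm$ coefficients with which to approximate $\log w_1$.

The difficulty is that all the other rewards vary too, and may do so in a coordinated way. In a bipartite design, adding $s$ to $w_i$ on one side and subtracting it on the other keeps every denominator $w_i+w_j$ fixed. The choice probabilities then move along a straight line, and the gain disappears. We must rule out every curve that behaves like this line, including singular curves with many branches through the center.

Let $X\subset\mathbb C^{\binom m2}$ be the Zariski closure of the set of vectors $(\sigma_{ij})_{i<j}$. Let $x\in X$ be the point given by a tie-free center.

**Theorem 5.3.** *There is an absolute constant $c_0>0$ such that every irreducible algebraic curve $\mathcal C\subset X$ through $x$ satisfies*
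$$\deg\mathcal C\ge c_0\,m\operatorname{mult}_x\mathcal C.$$

This is tight up to the constant, because moving a single reward traces a curve of degree $m-1$. In geometric terms, the Seshadri constant at $x$ is $\Theta(m)$. A standard criterion converts such a bound into interpolation. We then show that the interpolating functions need only $2m$ comparisons.

### 5.3 A Direct Loss

The construction gives an algorithm that needs neither $\rho$ nor $\delta$.

1. Use half of the annotators to estimate each response's win rate against response $1$. Let $\hat\rho$ be the vector of logits of these rates.
2. For each $i\ne1$, solve a linear system for $\varphi_i=\sum_s c_{i,s}\,p_s\in V_d$ that matches the Taylor polynomial of $r_i-r_1$ at $\hat\rho$ through degree $\lceil c\,d\min\{d,M\}\rceil-1$. Here the $p_s$ are the products spanning $V_d$, and we take the coefficient vector $c_i$ of least Euclidean norm.
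3. For each remaining annotator, draw $i\neq1$ uniformly and draw $s$ with probability proportional to $|c_{i,s}|$. Ask the comparisons in $p_s$. Set $S=\operatorname{sign}(c_{i,s})\|c_i\|_1$ if every answer is the one $p_s$ specifies. Otherwise, or if $c_i=0$, set $S=0$.
4. Minimize the sum of $(h_{i1}(\pi)-S)^2$ over policies.

**Corollary 5.4.** *Fix $d$ and a tie-free $\rho$, and let $\delta$ be small enough. With $N$ annotators from any population supported in $B_\delta$, the resulting policy satisfies*
$$\max_{i,j}|h_{ij}(\hat\pi)-h_{ij}(\pi^*)|=O_p\big(\delta^{c\,d\min\{d,M\}}+N^{-1/2}\big).$$
*The implied constant depends only on $d$ and $\rho$.*

## 6 Related Work

The closest work is that of Shirali et al. [1], who introduced paired preferences and the variance correction. Siththaranjan et al. [2] and Gölz et al. [3] study what anonymous comparisons lose. Echenique et al. [5] recover average preferences by adding response times. Expansions in small heterogeneity also have a history in discrete choice [6].

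Aiyer and Shao [7] show that $\Theta(\log(1/\varepsilon))$ repetitions per context are necessary and sufficient in the worst case to rank alternatives whose average utilities differ by $\varepsilon$. Each context repeats one pair, and their lower bound uses two alternatives. Lemma 3.1 rests on the same standard moment-matching duality. Our result is local and is consistent with theirs. It shows that, for small heterogeneity, the exponent obtained by repetition can be improved by an unbounded factor.

Sturmfels and Welker [8] study the BT model as a toric variety, and Ito [9] computes Seshadri constants of toric varieties associated with generalized permutohedra. We charge for the total number of comparisons, which gives a different, non-toric polarization. The proof of Theorem 5.3 borrows three devices: interpolation determinants [10], a discriminant count in the style of Dyson's lemma [11], and a resultant identity used in arithmetic dynamics [12].

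## 7 Discussion and Conclusion

The value of linking an annotator's answers depends strongly on what is asked. Repetition and bipartite designs give order $d+1$. Unrestricted comparisons among enough distinct reward levels give order $\Theta(d^2)$.

The result describes what linked data determines, and it has limits as a practical method. Our constant $c$ is very small. The constant $C(\rho)$ and the variance of the scores may be large, especially near ties, and we have run no experiments. The argument also relies on the exact BT form and on conditional independence. Finally, we have not determined the exact order for paired preferences. Proposition 4.2 shows only that it generically exceeds the order of the variance correction.

## A Additional Statements

We use Bézout's theorem, resolution of singularities, standard properties of resultants, and the following three published results.

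**Fact A.1** (Demailly; see [13, Proposition 5.1.19]). *Let $L$ be a nef and big divisor on a smooth complex projective variety $Y$, let $x\in Y$, and let $k\ge0$ be an integer. Suppose that*
$$\inf_{\mathcal C\ni x}\frac{L\cdot\mathcal C}{\operatorname{mult}_x\mathcal C}>\dim Y+k,$$
*where $\mathcal C$ ranges over irreducible curves. Then the global sections of $K_Y+L$ realize every Taylor polynomial of degree $k$ at $x$.*

**Fact A.2** ([14, Theorem 4], for graphs). *Let $G$ be a graph with edge variables $t_{ij}=-t_{ji}$. The polynomials that vanish under $t_{ij}=1/(\xi_i-\xi_j)$ form the ideal generated by the polynomials $\sum_e\prod_{e'\ne e}t_{e'}$, one for each oriented cycle of $G$.*

**Fact A.3** (Preparation theorem [15, Chapter III]). *Let $f_1,\dots,f_n$ be convergent real power series in $y$ that vanish at $0$. If $b_1,\dots,b_s$ span $\mathbb R\{y\}/(f_1,\dots,f_n)$, then every convergent series can be written as $\sum_l b_l\,H_l(f_1,\dots,f_n)$ with each $H_l$ convergent.*

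## B Missing Proofs

Throughout, $a_i=e^{\rho_i}$.

### B.1 Proof of Lemma 3.1

Indistinguishable populations give each $\varphi\in V_d$ the same expectation, which proves "$\le$". For the converse, the Hahn–Banach theorem gives a signed measure on $B_\delta$ of total variation $1$ that annihilates $V_d$ and integrates $r_i-r_j$ to its uniform distance from $V_d$. Since $1\in V_d$, its positive and negative parts each have mass $1/2$. Double them. By Carathéodory's theorem, each can be replaced by a finitely supported distribution with the same integrals on $V_d+\mathbb R(r_i-r_j)$.

The bound $O(\delta^{\kappa_d})$ is Taylor's theorem. For the lower bound, take a pair attaining $\kappa=\kappa_d$. The space $U=V_d+\mathbb R(r_i-r_j)$ is finite-dimensional and analytic. Hence, for some $n$, the Taylor coefficients $f_\alpha$ with $|\alpha|\le n$ determine $f\in U$. Since $r_i-r_j$ is unbounded, it is not in $V_d$, so $\kappa\le n$.

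By equivalence of norms, the Taylor polynomial of $f$ has supremum on $B_\delta$ at least a constant times $\sum_{|\alpha|\le n}|f_\alpha|\delta^{|\alpha|}$. The remainder is $O(\|f\|\delta^{n+1})$, which is negligible uniformly on $U$. So for small $\delta$,
$$\sup_{B_\delta}|f|\ge c'\delta^\kappa\sum_{|\alpha|\le\kappa}|f_\alpha|.$$
As $f$ ranges over $r_i-r_j-V_d$, these coefficients range over an affine subspace that misses the origin. The last sum is therefore bounded away from zero. ∎

### B.2 Proof of Proposition 4.1

Order $d+1$ is attained by expanding the logit on each edge and summing along paths.

In case 1, put $w_i=a_i+s$ on one side and $w_j=a_j-s$ on the other. Every allowed $\sigma_{ij}$ is affine in $s$, so every allowed $\varphi$ is a polynomial of degree at most $d$ in $s$. But the coefficient of $s^{d+1}$ in $r_i-r_j$ is
$$\frac{(-1)^da_i^{-d-1}+a_j^{-d-1}}{d+1}\ne0.$$

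In case 2, we have $\varphi=\sum_{i<j}\varphi_{ij}(r_i-r_j)$, where $\varphi_{ij}$ is a polynomial of degree at most $d$ in $\sigma_{ij}$. Suppose $\varphi-(r_1-r_2)$ has order at least $d+2$. Applying $\partial_i\partial_j$ shows that each $\varphi_{ij}$ is affine up to terms of order $d+2$. At least one has nonzero slope. This contradicts case 1 for a single edge. ∎

### B.3 Proof of Proposition 4.2

It suffices to treat four responses. For an oriented edge $e=ij$, put
$$\bar t_e=t_e(\rho),\qquad \lambda_e=\tfrac12\big((r_i-\rho_i)-(r_j-\rho_j)\big),\qquad \tau_e=\frac{t_e-\bar t_e}{1-\bar t_e^{\,2}}=\lambda_e-\bar t_e\lambda_e^2+O(\lambda_e^3).$$
Let $\mathcal G$ be the space of cubic Taylor terms of those elements of $V_2$ that have order at least $3$. Up to order four, $r_i-r_j$ is a combination of $1,\tau_{ij},\tau_{ij}^2$ and $\lambda_{ij}^3$. So it suffices to show that every $\lambda_e^3$ lies in $\mathcal G$.

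On an oriented triangle, $\lambda_1+\lambda_2+\lambda_3=0$. Eq. (1) gives $\tau_1\tau_2\tau_3\in V_2$, so $3\lambda_1\lambda_2\lambda_3=\sum\lambda_e^3$ lies in $\mathcal G$. The function $(\sum\tau_e)(\sum\bar t_e\tau_e)\in V_2$ has order at least $3$, with cubic term
$$-\sum\bar t_e^{\,2}\lambda_e^3+(\bar t_1\bar t_2+\bar t_2\bar t_3+\bar t_3\bar t_1)\lambda_1\lambda_2\lambda_3.$$
Hence $\sum\bar t_e^{\,2}\lambda_e^3\in\mathcal G$ too.

Let $\Lambda$ be a linear functional on cubic forms that vanishes on $\mathcal G$. Both $\Lambda(\lambda_e^3)$ and $\bar t_e^{\,2}\Lambda(\lambda_e^3)$ sum to zero around triangles, and therefore around all cycles. In particular, $\Lambda(\lambda_{ij}^3)=g_i-g_j$ for some vector $g$.

For equally spaced rewards, $\bar t_{ij}^{\,2}$ is a strictly increasing function of $|i-j|$. The cycles $123$, $234$ and $1234$ then give $g_1=g_3$, $g_2=g_4$ and $g_1=g_4$. So $g$ is constant, and every $\lambda_e^3$ lies in $\mathcal G$. The linear system for $g$ depends analytically on $\rho$, so it has only constant solutions for almost every $\rho$. ∎

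### B.4 Proof of Theorem 5.3

In this proof and the next, $V_D$ has complex coefficients. A curve's degree is at least its multiplicity, so we may assume that $m$ exceeds a large absolute constant.

**Notation and Definitions.** Normalize $w_1=a_1$. Then $w_2,\dots,w_m$ are local coordinates on $X$ at $x$. We regard the $w_i$ as elements of the function field $F$ of $\mathcal C$. Let $p$ range over the points of the normalization of $\mathcal C$ above $x$, and put
$$\mu_p=\min_i\operatorname{ord}_p(w_i-a_i),\qquad \mu=\sum_p\mu_p=\operatorname{mult}_x\mathcal C.$$
A *unit* is a function of order zero at $p$. The $a_i$ are positive and distinct, so $w_i$, $w_i+w_j$ and, for $i\ne j$, $w_i-w_j$ are units.

An element of $V_D$ that is nonzero on $\mathcal C$ has at most $D\deg\mathcal C$ zeros. Therefore
$$f\in V_D,\quad f|_{\mathcal C}\ne0,\quad \operatorname{ord}_pf\ge K\mu_p\ \text{for all }p\quad\Longrightarrow\quad\frac{\deg\mathcal C}{\mu}\ge\frac KD.\tag{2}$$
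Each step below either proves $\deg\mathcal C/\mu=\Omega(m)$ or restricts the points $(a_i,w_i)\in F^2$ further.

**Step 1: Many of the points lie on a plane curve of bounded degree.** Let $n=4\lfloor m/72\rfloor$. On polynomials $G\in F[Z,W]$ of degree less than $n$ in each variable, impose the conditions
$$\partial_Z^lG(a_i,w_i)=0\qquad(1\le i\le m,\ 0\le l<n/4).\tag{3}$$

Suppose the only solution is $G=0$. Then the system has a nonzero $n^2\times n^2$ minor. Use the basis $Z^b\prod_{j'\le n,\,j'\ne j}(W+w_{j'})$, with $0\le b<n$ and $1\le j\le n$. Multiply row $(i,l)$ by the unit $w_i/\prod_{j\le n}(w_i+w_j)$. Each entry becomes a constant times $\sigma_{ij}$, where $\sigma_{ii}=1/2$. So the minor is an element $f\in V_{n^2}$.

Now change to a basis with constant coefficients that contains the $n^2/4$ polynomials $(W-Z)^{n/2}Z^bW^{b'}$ with $b,b'<n/2$. This multiplies the minor by a unit. In these columns, each entry of row $(i,l)$ is divisible by $(w_i-a_i)^{n/4}$. Thus $\operatorname{ord}_pf\ge n^3\mu_p/16$, and (2) gives the ratio $n/16$.

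We may therefore assume that (3) has a solution $G\ne0$. Its factors that do not involve $Z$ together vanish at fewer than $n$ of the $w_i$. For any other irreducible factor $\Gamma$, write $g=\deg_Z\Gamma$ and $e=\deg_W\Gamma$, and let $\nu_i$ be the order of $\Gamma(Z,w_i)$ at $Z=a_i$. Summed over these factors with multiplicity, $\sum_i\nu_i$ is at least $(m-n)n/4$, while $g+e$ is less than $2n$. So some $\Gamma$ satisfies
$$\sum_i\nu_i\ge(g+e)(m-n)/8.$$

The resultant $\Delta(W)=\operatorname{Res}_Z(\Gamma,\partial_Z\Gamma)$ is nonzero and has degree at most $2ge\le n(g+e)$. At $W=w_i$ its Sylvester matrix has corank at least $\nu_i-1$, so $\Delta$ vanishes there to at least that order. Put $I=\{i:\Gamma(a_i,w_i)=0\}$. Then
$$|I|\ge\sum_i\nu_i-n(g+e)\ge(g+e)\frac{m-9n}{8}\ge(g+e)\frac m{16}.$$
Hence $g+e\le16$. Also $e\ge1$, since otherwise $|I|\le g$. It follows that $|I|\ge m/8$.

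**Step 2: This plane curve is the graph of an odd rational function.** Let $q=\lfloor m/10^4\rfloor$ and $R=16(q+1)$. Consider the matrix $A=[(a_i+a_j)^q\sigma_{ij}]_{i,j\in I}$, whose entries lie in $V_1$. With the polynomial $T(s,u)=(s^q-(s-u)^q)/u$, we have
$$A_{ij}=w_i\,T(a_i+a_j,\,w_i+w_j)+(a_i+a_j-w_i-w_j)^q\sigma_{ij}.$$
Each column of the first matrix lists the values of a polynomial of degree at most $q$ at the points $(a_i,w_i)$. Modulo $\Gamma$, such polynomials form a space of dimension at most $R$. So the first matrix has rank at most $R$. Its entries are regular at $p$, and the entries of the second matrix have order at least $q\mu_p$.

Expanding by columns, every $2R\times2R$ minor of $A$ has order at least $Rq\mu_p$. If one of them is nonzero, (2) gives the ratio $q/2$.

Otherwise the columns of $A$ are spanned by a set $J$ of fewer than $2R$ columns. For each $j\in I\setminus J$, there are then $\gamma_l\in F$ such that
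$$\frac{(Z+a_j)^q}{W+w_j}+\sum_{l\in J}\gamma_l\frac{(Z+a_l)^q}{W+w_l}$$
vanishes at $(a_i,w_i)$ for all $i\in I$. Its numerator has degree at most $q+2R$, and $16(q+2R)=528q+512<|I|$. By Bézout's theorem, $\Gamma$ divides the numerator. Setting $W=-w_j$ shows that
$$\Gamma(Z,-w_j)\ \text{ divides }\ (Z+a_j)^q.$$

For all but at most $128$ of these $j$, we have $\Delta(-w_j)\ne0$, so $\Gamma(Z,-w_j)$ has $g$ distinct roots. Hence $g=1$. Write $\Gamma=P(W)-ZQ(W)$ with $P,Q$ coprime. Then $\Phi=P/Q$ has degree $e$, and $\Phi(w_i)=a_i$ for $i\in I$. We also have $\Phi(-w_j)=-a_j$ for more than $2e$ indices $j\in I$. Therefore $\Phi(-W)=-\Phi(W)$.

**Step 3: The case $e\ge2$.** Let $\ell=\lfloor|I|/e\rfloor$ and choose $I'\subset I$ of size $e\ell$. Define
$$f=\det[a_i^b\sigma_{ij}]\in V_{e\ell},$$
with rows $i\in I'$ and columns $(b,j)$, where $0\le b<\ell$ and $1\le j\le e$. As in Step 1, $f$ is a unit times $\det[a_i^bw_i^l]$, with $0\le l<e$.

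Fix $p$. Scale $(P,Q)$ so that all coefficients are regular at $p$ and at least one is a unit. Let $\operatorname{Res}\ne0$ be the resultant of $P$ and $Q$ as binary forms of degree $e$.

We claim that the coefficient determinant of the $e\ell$ polynomials $W^lP^bQ^{\ell-1-b}$ is a nonzero constant times $\operatorname{Res}^{\ell(\ell-1)/2}$. Take any coprime forms $P,Q$ and a relation $\sum_bu_bP^bQ^{\ell-1-b}=0$, with forms $u_b$ of degree $e-1$. Then $P$ divides the first nonzero $u_b$, which is impossible. So the determinant vanishes only where the resultant does. Since the resultant is irreducible, the determinant is a constant times a power of it. Comparing degrees gives the exponent.

Multiply row $i$ by $Q(w_i)^{\ell-1}$ and use $P(w_i)=a_iQ(w_i)$. The Vandermonde determinant of the $w_i$ is a unit, so
$$f=\text{unit}\cdot\operatorname{Res}^{\ell(\ell-1)/2}\prod_{i\in I'}Q(w_i)^{-(\ell-1)}\ne0.\tag{4}$$

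The polynomial $P-WQ$ takes the value $(a_i-w_i)Q(w_i)$ at $w_i$. Interpolating at $e+2$ of these nodes shows that all its coefficients have order at least $\mu_p$. Modulo that order, the binary forms $P$ and $Q$ thus share a factor of degree $e-1\ge1$. Hence $\operatorname{ord}_p\operatorname{Res}\ge\mu_p$.

The same congruence shows that $Q$ has a unit coefficient. So $Q(w_i)$ is a unit for all but at most $e$ indices. For those indices, $\operatorname{ord}_pQ(w_i)\le\operatorname{ord}_p\operatorname{Res}$, because $\operatorname{Res}$ lies in the ideal $(P(w_i),Q(w_i))=(Q(w_i))$ of the local ring. Now (4) gives
$$\operatorname{ord}_pf\ge(\ell-1)(\ell/2-e)\mu_p.$$
Since $e\le16$ and $\ell=\Omega(m)$, the ratio in (2) is $\Omega(m)$.

**Step 4: The case $e=1$.** An odd rational function of degree one is $\gamma W$ or $\gamma/W$. The second form would make $a_iw_i$ independent of $i\in I$, which fails at $x$. So $\gamma w_i=a_i$ for $i\in I$, and $\operatorname{ord}_p(\gamma-1)\ge\mu_p$.

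As $\mathcal C$ is not a point, $v=\gamma w_l$ is nonconstant for some $l$. Since $\operatorname{ord}_p(v-a_l)\ge\mu_p$ for all $p$, the function $v$ has degree at least $\mu$. Therefore
$$\sum_{i\in I}\sigma_{li}=\sum_{i\in I}\frac v{v+a_i}$$
has degree at least $|I|\mu$ on $\mathcal C$. It belongs to $V_1$, so $\deg\mathcal C\ge|I|\mu\ge m\mu/8$. ∎

### B.5 Proof of Theorem 5.2

**Step 1: $X$ is smooth.** On the open subset of $X$ where every $\sigma_{i,i+1}\ne0$, put $z_i=1/\sigma_{i,i+1}-1=w_{i+1}/w_i$. The identities $\sigma_{ij}(1+z_i\cdots z_{j-1})=1$, for $i<j$, hold there by density. They identify this subset with an open subset of $\mathbb C^{m-1}$.

These charts, taken over all orderings of the responses, cover $X$. Indeed, any point of $X$ is a limit of images of vectors $w\in(\mathbb C^*)^m$. After passing to a subsequence and relabeling, we have $|w_1|\ge\dots\ge|w_m|$, and then $|\sigma_{i,i+1}|\ge1/2$.

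Let $\omega=\bigwedge_{i\ge2}d\log(w_i/w_1)$. In each chart, $\omega=\pm\bigwedge dz_i/z_i$. So if $\eta$ is a regular top-degree form on $X$, then $\eta/\omega$ is a regular function on $X$. That is, it lies in $V_n$ for some $n$.

**Step 2: Interpolation by forms.** Resolve the projective closure of $X$ without changing $X$, obtaining $Y$. Let $H$ be the pullback of the hyperplane at infinity. It is nef and big, and $H\cdot\mathcal C=\deg\mathcal C$ for curves through $x$.

Take $c_1=c_0/2$ and $k=\lceil c_1m^2\rceil$. For large $m$, we have $c_0m^2>m-1+k$. By Theorem 5.3 and Fact A.1, the sections of $K_Y+mH$ realize all Taylor polynomials of degree $k$ at $x$. These sections are the rational top forms $\eta$ with $\operatorname{div}\eta+mH\ge0$, and they are regular on $X$. Since $\omega$ is regular and nonzero at $x$, the functions $f=\eta/\omega$ also realize all such Taylor polynomials. It remains to show that $f\in V_{2m}$.

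**Step 3: Counting comparisons.** Let $n\ge1$ be such that $f\in V_n\setminus V_{n-1}$. Modulo $V_{n-1}$, write $f$ as a combination of monomials of degree $n$ in the $t_{ij}$. For a cycle of length $\ell$, Eq. (1) gives
$$\prod_et_e\in V_{\ell-2}\quad(\ell\text{ odd}),\qquad\sum_e\prod_{e'\ne e}t_{e'}\in V_{\ell-3}\quad(\ell\text{ even}).\tag{5}$$
By the first relation, we may assume that the edges of each monomial form a bipartite graph. Define its *closure* by completing each connected component to a complete bipartite graph.

Group the monomials by closure, so that $f\equiv\sum_Gf_G$, and discard each $f_G$ that lies in $V_{n-1}$. Among the remaining graphs, choose $G$ minimal under inclusion.

Choose $w^0\in(\mathbb C^*)^m$ to equal $\pm\gamma_K$ on the two sides of each component $K$ of $G$, with the $\gamma_K^2$ distinct. Then $w_i^0+w_j^0=0$ exactly on the edges of $G$. Along $w_i=w_i^0e^{2s\xi_i}$, we have $t_{ij}=\coth(s(\xi_i-\xi_j))$ on these edges. The other $t_{ij}$ stay bounded as $s\to0$.

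A monomial whose edges lie in $G$ has closure contained in $G$. By minimality, for generic $\xi$,
$$\lim_{s\to0}s^nf=f_G\big(1/(\xi_i-\xi_j)\big).$$
If this limit vanished identically, Fact A.2 and the second relation in (5) would give $f_G\in V_{n-1}$, a contradiction.

Let $E$ be the exceptional divisor obtained by blowing up $w^0$ in the torus $(\mathbb C^*)^m/\mathbb C^*$. We have just shown that $\operatorname{ord}_Ef=-n$. Also $\operatorname{ord}_E\omega=m-2$. Finally $\operatorname{ord}_EH=1$, because the largest pole order of a $\sigma_{ij}$ along $E$ is one.

Regular top forms pull back to regular top forms. So $\operatorname{div}\eta+mH\ge0$ also holds on a smooth model that dominates both $Y$ and this blow-up. Along $E$, it reads $-n+(m-2)+m\ge0$. Thus $f\in V_{2m}$. Taking real parts of the coefficients completes the proof. ∎

### B.6 Proof of Theorem 5.1

We first reduce to $m$ tie-free responses. Any two responses with different center rewards belong to a tie-free set of size $m$, and a tied pair can be connected through a third response. This suffices for the lower bound on $\kappa_d$ and for the bound on $\mathcal A_d$. For the upper bound on $\kappa_d$, restrict to rewards in which tied responses move together.

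**Lower Bound on the Order.** Suppose $V_\ell$ interpolates to order $k$. Every monomial of degree at most $kL$ in local coordinates is a product of $L$ monomials of degree at most $k$. It is therefore the lowest-order term of an element of $V_{\ell L}$. By triangular elimination, $V_{\ell L}$ interpolates to order $kL$.

Let $m'=\min\{m,\lfloor d/2\rfloor\}$. If $m'\ge m_0$, apply Theorem 5.2 to $m'$ responses containing the given pair. On these responses, $V_d$ interpolates to order at least
$$c_1m'^2\lfloor d/(2m')\rfloor\ge c_1dm'/4.$$
If $m'<m_0$, then $\min\{d,m\}$ is bounded, and interpolation to order $d$ on the pair alone suffices. In both cases the order is at least $c\,d\min\{d,m\}$.

**Uniformity in $d$.** Take $(\ell,k)=(2m,\lceil c_1m^2\rceil)$ if $m\ge m_0$, and $(\ell,k)=(1,1)$ otherwise. Then $V_\ell$ interpolates to order $k$, and $k/\ell=\Omega(m)$.

Use the local coordinates $y_i=\sigma_{i1}-\sigma_{i1}(\rho)\in V_1$ for $i\ge2$. Choose $f_i\in V_\ell$ with $f_i=y_i^k+O(\|y\|^{k+1})$. Every monomial of degree $mk$ is divisible by some $y_i^k$. By Nakayama's lemma, all such monomials lie in $(f_2,\dots,f_m)$. Fact A.3 then gives convergent series $H_\alpha$ with
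$$r_i-r_j=\sum_{|\alpha|<mk}y^\alpha H_\alpha(f_2,\dots,f_m).$$

For $d\ge2mk$, truncate each $H_\alpha$ after degree $L=\lfloor(d-mk)/\ell\rfloor$. The result lies in $V_d$. By Cauchy's estimates, its error on $B_\delta$ is at most $C'(C'\delta)^{k(L+1)}$ for $\delta\le1/C'$, where $C'$ depends only on $\rho$. Here $k(L+1)\ge kd/(2\ell)=\Omega(dm)$. After decreasing $c$ if necessary, Lemma 3.1 gives the claimed bound. The finitely many smaller $d$ are covered by the bound on the order, after enlarging $C$.

**Upper Bound on the Order.** Suppose $\varphi\in V_d$ and $\varphi-\log(w_1/w_2)$ has order $\kappa$ at $w=a$. For a multi-index $\gamma=(\gamma_2,\dots,\gamma_m)$, put
$$g_\gamma(W)=(\partial_w^\gamma\varphi)(W,a_2,\dots,a_m).$$
This rational function is bounded at infinity. Its poles lie among the distinct points $-a_j$, with order at most $d+\gamma_j$ at $-a_j$.

The function $Wg_0'(W)-1$ equals $-1$ at $W=0$, so it is nonzero. It has degree at most $(d+1)(m-1)$ and vanishes to order at least $\kappa-1$ at $a_1$. Hence $\kappa\le2dm$. To prove $\kappa\le6d^2$, we use the following claim.

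*Claim. If $\gamma_j=0$ and $g_\gamma$ has a pole at $-a_j$, then it still has a pole there after $\gamma_j$ is replaced by some $l\in\{1,\dots,d\}$.*

Let $\psi(W,\epsilon)$ be $\partial^\gamma\varphi$ evaluated at $w_1=W$ and $w_j=a_j+\epsilon$, with the other variables at their centers. Integrating over a small fixed circle around $-a_j$, put
$$T(\tau,\epsilon)=\oint e^{\tau(W+a_j+\epsilon)}\psi(W,\epsilon)\,dW.$$
The only pole inside the circle is at $W=-a_j-\epsilon$, and its order is at most $d$. So $T$ is a polynomial in $\tau$ of degree less than $d$, with coefficients analytic in $\epsilon$, and $T(\tau,0)\not\equiv0$.

If the claim failed, then $e^{-\tau\epsilon}T(\tau,\epsilon)=T(\tau,0)+O(\epsilon^{d+1})$. The coefficient of $\epsilon^d$ in $T$ would then be $\tau^dT(\tau,0)/d!$, which has degree at least $d$. This proves the claim.

If $g_0$ is constant, then $\kappa\le1$. Otherwise, start from $\gamma=0$ and apply the claim as long as possible. We end with $\gamma\ne0$ such that all $\gamma_j\le d$, the function $g_\gamma$ is nonconstant, and each of its poles $-a_j$ has $\gamma_j>0$.

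Each product in $V_d$ involves at most $2d$ responses. Since $\partial^\gamma\varphi\ne0$, the support of $\gamma$ has size at most $2d$. Thus $|\gamma|\le2d^2$ and $\deg g_\gamma\le4d^2$. Finally, $\partial^\gamma\log(w_1/w_2)$ does not depend on $w_1$. So $g_\gamma$ minus a constant vanishes at $a_1$ to order at least $\kappa-|\gamma|$. Therefore $\kappa\le6d^2$. ∎

### B.7 Proof of Corollary 5.4

Let $k+1=\lceil c\,d\min\{d,M\}\rceil$. By B.6, on a set of responses containing $1$ and $i$, the Taylor map of degree $k$ on $V_d$ is surjective at $\rho$. It depends continuously on the center, so it has a bounded right inverse near $\rho$. For $\hat\rho$ in that neighborhood, the least-norm coefficients $c_i$ exist and are bounded. Hence
$$|r_i-r_1-\varphi_i(r)|=O(\|r-\hat\rho\|^{k+1}),$$
with all rewards shifted to vanish at response $1$.

The pilot estimate satisfies $\|\hat\rho-\rho\|=O(\delta)+O_p(N^{-1/2})$. Given the pilot, the scores for response $i$ are independent and bounded, with mean $\mathbb E_{\mathcal P}[\varphi_i]$. The loss is minimized by setting $h_{i1}$ to their average. The error is therefore
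$$O_p\big((\delta+N^{-1/2})^{k+1}+N^{-1/2}\big)=O_p\big(\delta^{k+1}+N^{-1/2}\big).$$
The identity $h_{ij}=h_{i1}-h_{j1}$ covers the remaining pairs. ∎
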